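# The slowest persistent rate of the symmetric ADMM with indefinite proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric ADMM with indefinite proximal regularization (IPS-ADMM) of Sun, Tian and Sun stops when its step $\|w^k-w^{k-1}\|$ is small. We ask how slowly this step can decay, at every iteration, on one fixed convex problem with $m$ linear constraints, a saddle point and coefficient matrices of full column rank. We prove that the infimum of the exponents $a$ for which the steps can stay above a positive multiple of $k^{-a}$ is
$$\frac12+(1+o(1))\frac{\log m}{m}\qquad(m\to\infty).$$
The result covers all dual step sizes and linearization parameters admitted by Sun, Tian and Sun, as well as the classical ADMM. The examples use identity coefficient matrices and scalar proximal matrices. Along a subsequence, by contrast, three constraints suffice to come within any prescribed vanishing factor of $k^{-1/2}$.

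**MSC:** 90C25; 90C60

**Keywords:** symmetric ADMM; indefinite proximal regularization; non-ergodic rate; lower bound

## 1 Introduction

Let $\theta_i:\mathbb R^{n_i}\to\mathbb R$ be convex, let $\mathcal X_i\subseteq\mathbb R^{n_i}$ be nonempty, closed and convex, and let $A_i\in\mathbb R^{m\times n_i}$ $(i=1,2)$. We consider
$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\}.\tag{1}$$
Write $x=(x_1,x_2)$, $A=(A_1,A_2)$, $w=(x,\lambda)$ and
$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\lambda^\top(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$
The iteration studied here is
$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}_{x_1\in\mathcal X_1}\{\mathcal L_\beta(x_1,x_2^k,\lambda^k)+\frac12\|x_1-x_1^k\|_P^2\},\\
\lambda^{k+\frac12}=\lambda^k-r\beta(A_1x_1^{k+1}+A_2x_2^k-b),\\
x_2^{k+1}=\operatorname{argmin}_{x_2\in\mathcal X_2}\{\mathcal L_\beta(x_1^{k+1},x_2,\lambda^{k+\frac12})+\frac12\|x_2-x_2^k\|_G^2\},\\
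\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}-b),
\end{cases}\tag{2}$$
where $\beta>0$, $\|v\|_G^2=v^\top Gv$, and $(r,s)$ belongs to
$$\mathcal D=\Big\{(r,s)\ \Big|\ |r|<1,\ 0<s<\tfrac{1+\sqrt5}2,\ r+s>0,\ |r|<1+s-s^2\Big\}.$$
For $P=G=0$ this is the symmetric ADMM [2], and if also $r=0$ it is the classical ADMM [3].

Indefinite matrices $G$ were treated for special step sizes in [4, 5]. Sun, Tian and Sun [1] treated all of $\mathcal D$, with $P\succ0$ and
$$G=\tau I-\beta A_2^\top A_2,\qquad \tau>c(r,s)\beta\|A_2^\top A_2\|,$$
for an explicit $c(r,s)<1$. They proved convergence and an ergodic $O(1/t)$ rate, and noted the lack of a non-ergodic rate for the symmetric ADMM. Their algorithm stops when $\|w^k-w^{k-1}\|\le\varepsilon$. Their convergence proof shows that the steps are square summable, so it stops after $o(\varepsilon^{-2})$ iterations. How far can this exponent be improved?

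For the classical ADMM with $s=1$, the residual is $O(k^{-1/2})$ [6], and in fact $o(k^{-1/2})$ [7]. The known sharpness results are of two kinds. For each $a>1/2$, Davis and Yin [7] gave one problem whose residual is $\Omega(k^{-a})$ at every iteration, but it is infinite-dimensional. The finite-dimensional examples for the proximal point method [8], Douglas–Rachford splitting [9] and the ADMM [10] change with the number of iterations. Chen et al. [10, Remark 1] point out that their result does not provide a single finite-dimensional problem that is slow for all $k$. Neither kind of example shows what can happen during one run of (2) on (1).

Call $a$ a *persistent exponent* of a run if
$$\liminf_{k\to\infty}k^a\|w^k-w^{k-1}\|>0 .$$
Assuming a saddle point and full column rank of $A_1$ and $A_2$, we prove the following throughout the parameter range of [1], and also for $P=G=0$.

1. An exponent $a\in(\frac12,1)$ with $(2a)^{\lfloor m/2\rfloor}(2a-1)<2-2a$ is never persistent (Theorem 3.1).
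2. Some problem with $m$ constraints has a persistent exponent $\frac12+\frac{\log m+O(1)}m$ (Theorem 4.1). This matches the first result, including the constant in front of $\log m/m$.
3. For every positive sequence $\eta_k\to0$, some problem with $m=3$ has $\|w^k-w^{k-1}\|\ge\eta_kk^{-1/2}$ infinitely often (Theorem 4.2).

In the last two results, $P$ is any nonnegative multiple of the identity. To our knowledge, the first two are new even for the classical ADMM.

Both bounds reflect the same mechanism. Slow convergence requires a rotation, which occupies two directions in $\mathbb R^m$. A rotation dies out and must be succeeded by a slower one. Its directions can be used again only by a rotation of much smaller amplitude.

Section 2 collects the basic identities. Section 3 proves the dimension barrier, Section 4 constructs the examples, and Section 5 concludes.

## 2 Preliminaries

For any sequence, $\Delta z^k=z^k-z^{k-1}$. A vector $v$ in the space of $w$ has parts $v_x=(v_1,v_2)$ and $v_\lambda$. The letter $C$ denotes positive constants that may change from line to line and do not depend on iteration indices.

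Put $\gamma=r+s\in(0,2)$. The five cases of the threshold in [1, (8)] can be written as
$$c(r,s)=\begin{cases}\dfrac{1-rs}{2-\gamma},&s<1,\\[2mm]
1-\dfrac{(1-r)^2}{5-3r}\Big(1-\dfrac{(s-1)^2}{(1+r)\vartheta}\Big),&s\ge1.\end{cases}$$
For $s>1$, $\vartheta$ is the constant $C_{30}$, $C_{40}$ or $C_{50}$ of [1]. For $s=1$ we take $\vartheta=(2-\gamma)/2$. From [1, Lemmas 3.4–3.8] we use only the inequalities $0<\vartheta<2-\gamma$ and $r<c(r,s)<1$. The formula also gives $c(r,s)>0$.

**Assumption 2.1** The Lagrangian of (1) has a saddle point, $A_1$ and $A_2$ have full column rank, $(r,s)\in\mathcal D$, $P\succeq0$, and $G\succeq-(1-\alpha)\beta A_2^\top A_2$ for some $\alpha\in(c(r,s),1]$.

This assumption is in force throughout. It includes the parameters of [1] and the case $P=G=0$. Under it, both subproblems are strongly convex.

Dividing $\theta_i$, $\lambda$, $P$ and $G$ by $\beta$, we may take $\beta=1$. This changes step lengths only by bounded factors. We also translate a saddle point to the origin and subtract the corresponding affine functions from the $\theta_i$. Then $b=0$, and the sum $f_i$ of $\theta_i$ and the indicator of $\mathcal X_i$ satisfies $f_i\ge0=f_i(0)$.

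For an arbitrary sequence $\{w^k\}$, set
$$d^k=\Delta w^k,\qquad e^k=Ax^k,\qquad y^k=A_2\Delta x_2^k,\qquad \tilde\lambda^k=\lambda^{k-1}-e^k+y^k,$$
$$p_1^k=A_1^\top\tilde\lambda^k-P\Delta x_1^k,\qquad p_2^k=A_2^\top\big(\lambda^k-(1-s)e^k\big)-G\Delta x_2^k .$$
Call the sequence *consistent* if
$$\Delta\lambda^k=-\gamma e^k+ry^k\qquad(k\ge1).\tag{3}$$
By the optimality conditions of the subproblems, a sequence is generated by (2) if and only if it is consistent and $p_i^k\in\partial f_i(x_i^k)$ for $i=1,2$ and $k\ge1$.

As in [1], let
$$H=\begin{pmatrix}P&0&0\\0&G+(1-\frac{rs}\gamma)A_2^\top A_2&-\frac r\gamma A_2^\top\\0&-\frac r\gamma A_2&\frac1\gamma I\end{pmatrix},$$
and let $H_0$ be its $(x,x)$ block. We have
$$\|w\|_H^2=\|x_1\|_P^2+\|x_2\|_G^2+(1-r)\|A_2x_2\|^2+\gamma^{-1}\|\lambda-rA_2x_2\|^2 .$$
Since $\alpha>r$, the rank assumption shows that $|w|^2:=\|w\|_H^2+\|Ax\|^2$ defines a norm, and that $H_0$ is positive definite on $\ker A$.

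For a consistent sequence, substitution of (3) gives
$$p^k=A^\top\tilde\lambda^k-(Hd^k)_x,\qquad e^k=-(Hd^k)_\lambda,\qquad\tilde\lambda^k-\lambda^k=(\gamma-1)e^k+(1-r)y^k .\tag{4}$$
In particular, $e^k$, $y^k$ and $\tilde\lambda^k-\lambda^k$ are linear functions of $d^k$. Expanding $\|w^k-d^k\|_H^2$ and using (4), we obtain
$$\begin{aligned}\|w^{k-1}\|_H^2-\|w^k\|_H^2-2\langle p^k,x^k\rangle={}&\|\Delta x_1^k\|_P^2+\|\Delta x_2^k\|_G^2+(1-r)\|y^k\|^2\\&+(2-\gamma)\|e^k\|^2-2(1-r)\langle e^k,y^k\rangle .\end{aligned}\tag{5}$$

The next lemma is the estimate of [1, Section 3], with the two terms that are discarded there by convexity left in place. We need this form because we will apply it to a sequence that is not a run of (2).

**Lemma 2.1** *There are constants $\kappa\ge0$, $C$ and a quadratic form $\Phi$, depending only on the matrices and parameters, with the following property. For every consistent sequence, $\Phi_k=\Phi(w^k,w^{k-1})$ satisfies $\Phi_k\ge\|w^k\|^2/C$ and*
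$$\Phi_{k-1}-\Phi_k\ge\|d^k\|^2/C+2\langle p^k,x^k\rangle+\kappa\langle\Delta p_2^k,\Delta x_2^k\rangle\qquad(k\ge2).\tag{6}$$

*Proof* We first prove (6) with $\delta(\|e^k\|^2+\|y^k\|^2)$ in place of $\|d^k\|^2/C$, for some $\delta>0$.

If $s<1$, take $\kappa=0$ and $\Phi_k=\|w^k\|_H^2$. The right side of (5) is at least
$$(\alpha-r)\|y^k\|^2+(2-\gamma)\|e^k\|^2-2(1-r)\langle e^k,y^k\rangle,$$
which is positive definite because $\alpha>c(r,s)$.

If $s\ge1$, take $\kappa=2(1-r)/(1+r)$. By (3),
$$\Delta p_2^k=A_2^\top\big(ry^k-(1+r)e^k+(1-s)e^{k-1}\big)-G(\Delta x_2^k-\Delta x_2^{k-1}).$$
Subtracting $\kappa\langle\Delta p_2^k,\Delta x_2^k\rangle$ from (5) therefore leaves, on the right, at least
$$\Big(\frac{(1-r)^2}{1+r}-1+\alpha\Big)\|y^k\|^2+(2-\gamma)\|e^k\|^2+\kappa(s-1)\langle e^{k-1},y^k\rangle+\kappa\langle\Delta x_2^k,G(\Delta x_2^k-\Delta x_2^{k-1})\rangle .$$
Put $G_1=G+2(1-\alpha)A_2^\top A_2$. Since $G+(1-\alpha)A_2^\top A_2\succeq0$, Young's inequality gives
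$$\langle\Delta x_2^k,G(\Delta x_2^k-\Delta x_2^{k-1})\rangle\ge\tfrac12\big(\|\Delta x_2^k\|_{G_1}^2-\|\Delta x_2^{k-1}\|_{G_1}^2\big)-2(1-\alpha)\|y^k\|^2,$$
$$\kappa(s-1)\langle e^{k-1},y^k\rangle\ge-\vartheta\|e^{k-1}\|^2-\frac{\kappa^2(s-1)^2}{4\vartheta}\|y^k\|^2 .$$
With $\Phi_k=\|w^k\|_H^2+\vartheta\|e^k\|^2+\frac\kappa2\|\Delta x_2^k\|_{G_1}^2$, the remaining terms are
$$(2-\gamma-\vartheta)\|e^k\|^2+\frac{5-3r}{1+r}\big(\alpha-c(r,s)\big)\|y^k\|^2,$$
and both coefficients are positive.

In either case, now add $\frac\delta2\|e^k\|^2$ to $\Phi_k$. Then $\Phi_k\ge|w^k|^2/C$, and the decrease also controls $\|e^{k-1}\|^2$. Finally, (3) and $A_1\Delta x_1^k=e^k-e^{k-1}-y^k$ give $\|d^k\|\le C(\|e^k\|+\|e^{k-1}\|+\|y^k\|)$. □

For a run of (2), convexity gives
$$0\le f_i(x_i^k)\le\langle p_i^k,x_i^k\rangle,\qquad\langle p_i^j,x_i^k\rangle\le\langle p_i^j,x_i^j\rangle+\langle p_i^k,x_i^k\rangle\qquad(j,k\ge1).\tag{7}$$
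The last inequality follows from $\langle p_i^j,x_i^k-x_i^j\rangle\le f_i(x_i^k)-f_i(x_i^j)$. Put $F_k=\langle p^k,x^k\rangle\ge0$. The last term of (6) is nonnegative by monotonicity, so (6) and (4) yield
$$\sup_k\|w^k\|<\infty,\qquad\sum_k\big(\|d^k\|^2+F_k\big)<\infty,\qquad F_k\le C\|d^k\| .\tag{8}$$

## 3 A barrier in fixed dimension

In this section $\{w^k\}$ is a run of (2). We first show that its steps vary slowly. We then attach a subspace to each of several time scales and prove that these subspaces are orthogonal.

### 3.1 Second differences

The following proof applies Lemma 2.1 to exponentially weighted sums of steps. This device is in the spirit of Zames–Falb multipliers [11, 12].

**Lemma 3.1** *There are $\rho\in(0,1)$ and a nonincreasing sequence $\{\nu_t\}_{t\ge2}$ such that*
$$\|d^t\|^2\le C\nu_t,\qquad\sum_{k>t}\|\Delta d^k\|^2\le\nu_t,\qquad\nu_t\le C\sum_{j\ge0}\rho^j\|d^{t-1+j}\|^2 .\tag{9}$$

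*Proof* Choose $\rho\in(0,1)$ with $\kappa(1-\rho)^2\le2\rho$, and put $\hat w^k=\sum_{j\ge0}\rho^jd^{k+j}$. This sequence is square summable. By linearity it satisfies (3) for $k\ge2$, with associated vectors $\hat p^k=\sum_{j\ge0}\rho^j\Delta p^{k+j}$.

Fix a block $i$, and set $\mu_k=\langle\hat p_i^k,\hat x_i^k\rangle$. Give the index $k+j$ probability $(1-\rho)\rho^j$. The covariance of $p_i$ and $x_i$ under this distribution is
$$K_k=\frac{(1-\rho)^2}2\sum_{j,l\ge0}\rho^{j+l}\langle p_i^{k+j}-p_i^{k+l},x_i^{k+j}-x_i^{k+l}\rangle\ge0,$$
and the means are $p_i^{k-1}+\hat p_i^k$ and $x_i^{k-1}+\hat x_i^k$. The covariance formula for a mixture gives
$$K_{k-1}=\rho K_k+\rho(1-\rho)\mu_k .$$
Since $K_k$ is bounded and $\mu_k\to0$, iterating this identity shows that $K_k\to0$. Summing it then gives $\sum_{k>t}\mu_k\ge0$.

Next, $d^{k-1}=\hat w^{k-1}-\rho\hat w^k$, and hence
$$0\le\langle\Delta p_i^{k-1},\Delta x_i^{k-1}\rangle=\rho\langle\Delta\hat p_i^k,\Delta\hat x_i^k\rangle+(1-\rho)(\mu_{k-1}-\rho\mu_k).$$
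Summing over $k>t$ and using the choice of $\rho$, we get
$$\sum_{k>t}\big(2\mu_k+\kappa\langle\Delta\hat p_i^k,\Delta\hat x_i^k\rangle\big)\ge\Big(2-\frac{\kappa(1-\rho)^2}\rho\Big)\sum_{k>t}\mu_k-C|\mu_t|\ge-C|\mu_t| .$$

Now sum (6), applied to $\{\hat w^k\}$, over $k>t$. Use $\sum_{k>t}\mu_k\ge0$ for the first block and the last display for the second. The result is
$$\sum_{k>t}\|\Delta\hat w^k\|^2\le C(\|\hat w^t\|^2+\|\hat w^{t-1}\|^2).$$
Since $\Delta d^k=\Delta\hat w^k-\rho\Delta\hat w^{k+1}$, it follows that
$$\sigma_t:=\sum_{k>t}\|\Delta d^k\|^2\le C\sum_{j\ge0}\rho^j\|d^{t-1+j}\|^2 .$$

Finally, apply (4) and (5) to the sequence $\{d^k\}$, which also satisfies (3) for $k\geq2$. Because $\langle\Delta p^k,\Delta x^k\rangle\ge0$ and $\|A\Delta x^k\|\le C\|\Delta d^k\|$, there is $C_1\ge1$ with
$$|d^k|^2\le|d^{k-1}|^2+C_1\|\Delta d^k\|^2 .$$
Thus $\nu_t=|d^t|^2+C_1\sigma_t$ has the required properties. □

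**Remark 3.1** By (8) and (9), $\nu_t$ is summable. As it is also nonincreasing, $\|d^k\|=o(k^{-1/2})$.

### 3.2 Subspaces attached to time scales

Throughout this subsection, suppose that $a\in(\frac12,1)$ is a persistent exponent. Suppose also that an integer $n\ge0$ and a number $q$ satisfy
$$q>2a,\qquad q^n\big(a-\tfrac12\big)<1-a .\tag{10}$$
Let $T\to\infty$. For $l=0,\dots,n$, put
$$T_l=\lceil T^{q^l}\rceil,\qquad L_l=\lfloor T_l/\log^2T_l\rfloor,\qquad h_l=\lfloor T_l^{1/2}/\log^2T_l\rfloor .$$

Persistence gives $\nu_{T_l}/\nu_{2T_l}\le CT_l^2$. The interval $[T_l,2T_l]$ contains at least $\lfloor\log^2T_l\rfloor$ consecutive intervals of length $L_l$. For large $T$, one of them, say $I_l=\{t_l+1,\dots,t_l+L_l\}$, therefore satisfies $\nu_{t_l+L_l}\ge\nu_{t_l}/2$.

Set $V_l=\nu_{t_l}^{1/2}$. Then $V_l\ge T_l^{-a}/C$, and
$$\|d^k\|\le CV_l\ \ (k\ge t_l),\qquad\sum_{k>t_l}\|\Delta d^k\|^2\le V_l^2,\qquad\sum_{k\in I_l}\|d^k\|^2\ge L_lV_l^2/C .\tag{11}$$
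For the last inequality, sum the third bound in (9) over $I_l$; the steps outside $I_l$ contribute only $O(V_l^2)$.

Comparing powers of $T$ and using (10), we find that each of the following tends to infinity:
$$L_lV_l,\qquad h_lh_{l'}V_{l'}\ \ (l\le l'),\qquad V_lh_{l'}\ \ (l<l'),\qquad L_lV_lh_{l'}V_{l'}\ \ (l<l').\tag{12}$$

For $k\in I_l$, define the normalized chord
$$z^k=\frac{w^{k+h_l}-w^k}{h_lV_l}.$$
Both $z^k$ and $d^k/V_l$ are bounded. By the Cauchy–Schwarz inequality and (11),
$$\frac1{L_l}\sum_{k\in I_l}\|z^k-d^k/V_l\|^2\le\frac{h_l^2}{L_l}\to0 .$$
Along a subsequence of values of $T$, we therefore have, for every $l$,
$$\Sigma_l:=\lim\frac1{L_lV_l^2}\sum_{k\in I_l}d^k(d^k)^\top=\lim\frac1{L_l}\sum_{k\in I_l}z^k(z^k)^\top\ne0 .$$
Let $E_l$ be the range of $\Sigma_l$. Since $\|Az_x^k\|=\|e^{k+h_l}-e^k\|/(h_lV_l)\le C/h_l$, we have $v_x\in\ker A$ for all $v\in E_l$.

**Lemma 3.2** *Let $v\in E_l$ and $v'\in E_{l'}$. Then $\langle A_2v_2,v'_\lambda\rangle=0$. If $l\ne l'$, then also $\langle v_\lambda,v'_\lambda\rangle=0$ and $\langle H_0v_x,v'_x\rangle=0$.*

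*Proof* Let $B$ be the matrix of a bilinear form. Evaluate the form on normalized steps or chords, and suppose that its mean absolute value over $I_l\times I_{l'}$ tends to zero. The arguments are bounded, so its mean square also tends to zero. Thus $\operatorname{tr}(B^\top\Sigma_lB\Sigma_{l'})=0$, and the form vanishes on $E_l\times E_{l'}$. We use this observation for each assertion.

By (4), $p_i^j=A_i^\top\lambda^j+O(\|d^j\|)$. Hence (7) and (8) give
$$\langle\lambda^j,A_ix_i^k\rangle\le C(\|d^j\|+\|d^k\|),\qquad i=1,2 .$$
The two left sides add up to $\langle\lambda^j,e^k\rangle=O(\|d^k\|)$, so the same bound holds for their absolute values. Let $l\le l'$, $k\in I_l$ and $j\in I_{l'}$. Taking differences in both indices gives
$$|\langle A_2z_2^k,z_\lambda^j\rangle|+|\langle A_2z_2^j,z_\lambda^k\rangle|\le\frac C{h_lh_{l'}V_{l'}}\to0 .$$
This proves the first assertion.

Now let $l<l'$, $k\in I_l$ and $j>t_{l'}$. Insert (4) into $\langle p^j,x^k\rangle\le F_j+F_k$ and into $\langle p^k,x^j\rangle\le F_j+F_k$. This gives, respectively,
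$$-\langle(Hd^k)_\lambda,\lambda^j\rangle\le F_k+CV_{l'},\qquad-\langle(Hd^k)_x,x^j\rangle\le F_k+CV_{l'} .$$
For fixed $j$, each left side telescopes to $O(1)$ when summed over $k\in I_l$. Since $|u|=2\max\{u,0\}-u$ and $\sum F_k<\infty$, its mean absolute value over $I_l$ is at most $C(L_l^{-1}+V_{l'})$.

Apply this bound at $j$ and at $j+h_{l'}$. For every $j\in I_{l'}$ we obtain
$$\frac1{L_l}\sum_{k\in I_l}\Big(\big|\langle(Hd^k/V_l)_\lambda,z_\lambda^j\rangle\big|+\big|\langle(Hd^k/V_l)_x,z_x^j\rangle\big|\Big)\le\frac C{L_lV_lh_{l'}V_{l'}}+\frac C{V_lh_{l'}} .$$
The right side tends to zero by (12). Therefore
$$\langle(Hv)_\lambda,v'_\lambda\rangle=\langle(Hv)_x,v'_x\rangle=0 .$$
By the first assertion, the off-diagonal blocks of $H$ contribute nothing to these products. The remaining assertions follow. □

The next lemma shows that each time scale moves both the primal and the dual variables.

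**Lemma 3.3** *Each $E_l$ contains a vector with $v_x\ne0$ and a vector with $v_\lambda\ne0$.*

*Proof* Define
$$Q(v)=\langle(Hv)_\lambda,v_\lambda\rangle-\langle(Hv)_x,v_x\rangle=\gamma^{-1}\|v_\lambda\|^2-\|v_x\|_{H_0}^2$$
and $g_k=f_1(x_1^k)+f_2(x_2^k)-\langle\tilde\lambda^k,e^k\rangle$. By (4), (7) and (8), $g_k=O(V_l)$ for $k\ge t_l$. The subgradient inequalities at $x^{k-1}$ and $x^k$, together with (4), give
$$-\langle(Hd^{k-1})_x,\Delta x^k\rangle-\langle\Delta\tilde\lambda^k,e^k\rangle\le\Delta g_k\le-\langle(Hd^k)_x,\Delta x^k\rangle-\langle\Delta\tilde\lambda^k,e^{k-1}\rangle .$$
Here $\Delta\tilde\lambda^k=\Delta\lambda^k+O(\|\Delta d^k\|)$. For $k\in I_l$, both outer expressions therefore equal $Q(d^k)+O(V_l\|\Delta d^k\|)$. Summing and using (11) and (12), we get
$$\sum_{k\in I_l}Q(d^k)=O\big(V_l+L_l^{1/2}V_l^2\big)=o(L_lV_l^2).$$
Hence $\operatorname{tr}(Q\Sigma_l)=0$, where $Q$ also denotes the matrix of the form.

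If $v_x=0$ throughout $E_l$, then $Q$ is positive definite on $E_l$. If $v_\lambda=0$ throughout $E_l$, then $Q$ is negative definite there, because $v_x\in\ker A$. Either case contradicts $\Sigma_l\ne0$. □

### 3.3 The barrier

**Theorem 3.1** *Suppose that Assumption 2.1 holds and that $a\in(\frac12,1)$ satisfies*
$$(2a)^{\lfloor m/2\rfloor}(2a-1)<2-2a .\tag{13}$$
*Then every sequence generated by (2) satisfies $\liminf_{k\to\infty}k^a\|w^k-w^{k-1}\|=0$.*

*Proof* Suppose that $a$ is persistent. By (13), condition (10) holds with $n=\lfloor m/2\rfloor$ and $q$ slightly larger than $2a$. For $l=0,\dots,n$, Lemma 3.3 provides a nonzero primal part $\xi^l$ and a nonzero dual part $\chi^l$ of vectors in $E_l$.

By Lemma 3.2, the vectors $\xi^l\in\ker A$ are mutually $H_0$-orthogonal, hence linearly independent. The map $\xi\mapsto A_2\xi_2$ is injective on $\ker A$, so the vectors $A_2\xi_2^l$ are independent too. The $\chi^l$ are orthogonal to one another and to every $A_2\xi_2^{l'}$. We have found $2(n+1)>m$ independent vectors in $\mathbb R^m$, a contradiction. □

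## 4 Slow examples

In this section we fix
$$A_1=A_2=I,\quad b=0,\quad P=\tau_1I,\quad G=(\tau-\beta)I,\qquad\tau_1\ge0,\quad\tau>c(r,s)\beta,\tag{14}$$
with arbitrary $(r,s)\in\mathcal D$ and $\beta>0$. The choice $\tau_1=0$, $\tau=\beta$ removes the proximal terms. In the proofs we again take $\beta=1$.

Under (14), consistency is a coordinatewise condition. We will write down a consistent sequence first and then find convex functions that generate it.

### 4.1 A rotation and a clock

The first ingredient is a pair of lines at a small angle. It is familiar from Douglas–Rachford splitting [13], and Davis and Yin [7] use infinitely many such pairs.

**Lemma 4.1** *For every sufficiently large $T$ there is a consistent sequence $\{w_T^k\}$, with $m=2$, such that $\langle p_i^j,x_i^k\rangle=0$ for $i=1,2$ and all $j,k\ge1$, and*
$$\|w_T^k\|\le\exp\Big(-\frac k{CT}\Big)\quad(k\ge0),\qquad\|\Delta w_T^k\|\ge\frac1{C\sqrt T}\quad(1\le k\le T).$$
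*The constant $C$ does not depend on $T$.*

*Proof* Put $\varphi=T^{-1/2}$, $u_1=(1,0)$ and $u_2=(\cos\varphi,\sin\varphi)$. For complex $\xi$ and $\zeta=1+z$, take the real parts of
$$x_1^k=\zeta^{k-1}\xi u_1,\qquad x_2^k=\zeta^ku_2,\qquad\lambda^k=\zeta^k\Lambda,\qquad\Lambda=-\frac{\gamma\xi u_1+(\gamma+sz)u_2}z .$$
This sequence is consistent, and $p_i^{k+1}=-\operatorname{Re}\big[\zeta^kz^{-1}(a_{i1}\xi u_1+a_{i2}u_2)\big]$, where
$$\begin{aligned}a_{11}&=\gamma+z+\tau_1z^2/\zeta,&a_{12}&=\gamma+(1+s)z,\\a_{21}&=\gamma+(1+r)z,&a_{22}&=\gamma+(1+\gamma)z+\tau z^2 .\end{aligned}$$
Thus $p_i^k\perp u_i$ for both blocks if $\xi=-a_{12}\cos\varphi/a_{11}$ and
$$\sin^2\varphi=1-\frac{a_{11}a_{22}}{a_{12}a_{21}}=-\frac\Gamma{\gamma^2}z^2\big(1+O(z)\big),\qquad\Gamma=\gamma(\tau+\tau_1)-rs .$$
Since $\tau>r$, we have $\Gamma>r^2\ge0$. Taking an analytic square root and applying the inverse function theorem gives a solution
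$$z=\mathrm i\gamma\Gamma^{-1/2}\varphi+O(\varphi^2).$$

For this solution $\xi=-1+O(\varphi)$, the vector $\Lambda$ is bounded, and its second coordinate tends to $\mathrm i\sqrt\Gamma$. The first coordinate of $u_2$ tends to $1$. These two coordinates control the real and imaginary parts of any complex coefficient. Hence $\|w^k\|$ is comparable to $|\zeta|^k$ and $\|\Delta w^k\|$ is comparable to $\varphi|\zeta|^k$, uniformly in $k$ and small $\varphi$.

The expansion of $z$ gives $|\zeta|\ge1-C\varphi^2$. The sequence is a run of (2) with $\theta_i=0$ and $\mathcal X_i=\mathbb Ru_i$, so Lemma 2.1 gives $\varphi^2\sum_k|\zeta|^{2k}\le C$. Therefore $|\zeta|\le1-\varphi^2/C$. Multiplying the sequence by a small constant completes the proof. □

The second ingredient is a scalar sequence, which we call the clock. Its subgradient inequalities are strict, and this slack will pay for replacing one rotation by another. At the index $\infty$, all points and subgradients are taken to be zero.

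**Lemma 4.2** *There are a consistent sequence tending to zero, with $m=1$, and bounded numbers $\psi_i^k$ with $\psi_i^\infty=0$, such that*
$$\psi_i^k-\psi_i^j-p_i^j(x_i^k-x_i^j)\ge\min\{j,k\}^{-5}/C\tag{15}$$
*for $i=1,2$ and all distinct $j,k\in\{1,2,\dots,\infty\}$.*

*Proof* Take $x_1^k=x_2^k=(k+k_0)^{-2}$ and $\lambda^k=\sum_{j>k}(\gamma e^j-ry^j)$. Then (3) holds, $p_i^k\to0$, and
$$p_i^k-p_i^{k+1}=2\gamma(k+k_0)^{-2}+O\big((k+k_0)^{-3}\big).$$
Fix $k_0$ so large that this difference is at least $\gamma(k+k_0)^{-2}$.

Let $\psi_i'$ be the increasing piecewise linear function on $[0,x_i^1]$ through the points $(x_i^k,p_i^k)$, and put $\psi_i^k=\int_0^{x_i^k}\psi_i'$. The left side of (15) is the integral of $|\psi_i'-p_i^j|$ over the interval between $x_i^j$ and $x_i^k$. With $t=\min\{j,k\}$, it is at least
$$\tfrac12(x_i^t-x_i^{t+1})(p_i^t-p_i^{t+1})\ge t^{-5}/C .\qquad\square$$

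### 4.2 Using a plane infinitely often

A *schedule* is a sequence $T_0,T_1,\dots$ with $T_l\ge3T_{l-1}$. We write $N_l=\lceil T_l\log^2T_l\rceil$.

**Lemma 4.3** *Let $m\ge2n+1$, and take $n$ schedules whose first terms exceed a sufficiently large constant, depending only on $n$ and the parameters. Then there are Lipschitz convex functions $\theta_1,\theta_2$ on $\mathcal X_1=\mathcal X_2=\mathbb R^m$ for which the origin is a saddle point, and a run of (2) with no zero step such that, for each schedule and each $l\ge1$,*
$$\|d^k\|\ge T_{l-1}^{-6}T_l^{-1/2}/C\qquad(N_{l-1}<k\le T_l).\tag{16}$$
*The constant $C$ does not depend on the schedules.*

*Proof* Place the clock in one coordinate, assign a coordinate plane to each schedule, and keep any remaining coordinates zero.

*Step 1: the sequence in one plane.* Set $w^k=0$ for $k\le N_0-2$, and for $l\ge1$ set
$$w^k=T_{l-1}^{-6}\,w_{T_l}^{\,k-N_{l-1}}\qquad(N_{l-1}\le k\le N_l-2).$$
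At each missing index $k=N_l-1$, put $x_2^k=0$. Equation (3) at $k+1$ then determines $\lambda^k$, and equation (3) at $k$ determines $x_1^k$, because $\gamma>0$. The resulting sequence is consistent and satisfies (16). Moreover,
$$\|w^{N_l-1}\|\le C\big(\|w^{N_l-2}\|+\|w^{N_l}\|\big).$$
For large $T_0$, Lemma 4.1 gives $\|w^{N_l-2}\|\le\exp(-\log^2T_l/C)\le T_l^{-6}$. Consequently,
$$\|x^k\|+\|p^k\|\le CT_l^{-6}\qquad(k\ge N_l-1).\tag{17}$$

*Step 2: inner products in this plane.* Let $1\le j<k\le\infty$, and let $l$ be the least index with $j\le N_l$. Consider the four products of $p_i^j$ or $p_i^k$ with $x_i^j$ or $x_i^k$.

If $k\le N_l-2$, both indices belong to the same rotation or to the initial zero segment, and all four products vanish. If $k\ge N_l-1$, the three products involving $k$ are $O(T_l^{-6})$ by (17). The fourth, $\langle p_i^j,x_i^j\rangle$, vanishes if $j\le N_l-2$ and is $O(T_l^{-6})$ otherwise. In all cases,
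$$|\langle p_i^j,x_i^k-x_i^j\rangle|+|\langle p_i^k,x_i^j-x_i^k\rangle|\le CT_l^{-6}\le\big(CN_l^5T_l^{-6}\big)j^{-5} .$$
The factor in parentheses is uniformly small when $T_0$ is large.

*Step 3: the functions.* Now let $x_i^k$ and $p_i^k$ denote the full vectors in $\mathbb R^m$. By Step 2, the slack in (15) exceeds the total contribution of the $n$ planes. Hence
$$\psi_i^k\ge\psi_i^j+\langle p_i^j,x_i^k-x_i^j\rangle\qquad(1\le j,k\le\infty).$$
Use the standard convex interpolation formula (see [14]),
$$\theta_i(u)=\sup_{1\le j\le\infty}\big\{\psi_i^j+\langle p_i^j,u-x_i^j\rangle\big\}.$$
All the data are bounded, so $\theta_i$ is finite, convex and Lipschitz. The preceding inequalities give $\theta_i(x_i^k)=\psi_i^k$ and $p_i^k\in\partial\theta_i(x_i^k)$. Thus our sequence is the run of (2) from $w^0$.

The index $\infty$ gives $0\in\partial\theta_i(0)$, so the origin is a saddle point. No step is zero, because the clock always moves. □

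Interpolation was used by Bolte and Pauwels [15] to build finite-dimensional counterexamples for other methods. Their construction interpolates nested sublevel sets.

### 4.3 Lower bounds

A single plane is nearly idle between two rotations. We therefore let several planes take turns.

**Theorem 4.1** *Fix parameters as in (14). Let $n\ge2$, $m\ge2n+1$ and*
$$\bar a_n=\frac n{2(n-1)}\big(12(n-1)\big)^{1/n}.$$
*There are a problem (1) with $m$ constraints, Lipschitz convex objectives and a saddle point, and a starting point, such that*
$$\|w^k-w^{k-1}\|\ge k^{-\bar a_n}/C\qquad\text{for all }k\ge1 .$$

*Proof* Put $q=(12(n-1))^{1/n}>1$ and $S_j=S_0^{q^j}$, with $S_0$ large. Apply Lemma 4.3 to the schedules $(S_{i+nl})_{l\ge0}$, $i=0,\dots,n-1$.

Let $S_{j-1}<k\le S_j$ with $j\ge n$. One schedule has $T_l=S_j$ and $T_{l-1}=S_{j-n}$. Since $n\ge2$ and $S_0$ is large, $N_{l-1}\le S_{j-1}$. Thus (16) gives
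$$C\|d^k\|\ge S_{j-1}^{-(6q^{1-n}+q/2)}=S_{j-1}^{-\bar a_n}\ge k^{-\bar a_n}.$$
The finitely many earlier steps are nonzero, so they are covered by enlarging $C$. □

**Remark 4.1** With $4n+1$ constraints, the same lower bound can be obtained for the constraint violation $\|Ax^k-b\|$. The imaginary part of the complex sequence in Lemma 4.1 has the same properties as its real part. Before scaling, the second coordinates of their residuals are $\sin\varphi\operatorname{Im}\zeta^k$ and $\sin\varphi\operatorname{Re}\zeta^k$. Running each schedule in two planes, one for each part, therefore gives (16) with $e^k$ in place of $d^k$. The clock keeps $e^k$ nonzero.

Since $\bar a_n\to\frac12$, every exponent $a>\frac12$ in the Davis–Yin feasibility lower bound is attained on a fixed finite-dimensional problem. The same holds for the KKT residual of [10], which contains the constraint violation as a component.

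**Corollary 4.1** *Fix $(r,s)\in\mathcal D$ and $\beta>0$. Let $a_m$ be the infimum of the persistent exponents of all runs with $m$ constraints that satisfy Assumption 2.1. For all sufficiently large $m$,*
$$\frac{\log m-\log\log m-1}m\le a_m-\frac12\le\frac{\log m+O(1)}m .$$
*The same bounds hold if the runs are restricted to (14), with any prescribed $\tau_1$ and $\tau$.*

*Proof* For $a=\frac12+(\log m-\log\log m-1)/m$, the left side of (13) is at most
$$(2a-1)\exp\big(m(a-\tfrac12)\big)\le2/\mathrm e,$$
while the right side tends to $1$. By Theorem 3.1, neither $a$ nor any smaller exponent is persistent.

For the upper bound, apply Theorem 4.1 with $n=\lfloor(m-1)/2\rfloor$, and note that $2\bar a_n=1+(\log n+O(1))/n$. □

Theorem 3.1 gives faster decay only along a subsequence. This restriction cannot be removed.

**Theorem 4.2** *Fix parameters as in (14) and a positive sequence $\eta_k\to0$. There are a problem (1) with three constraints, Lipschitz convex objectives and a saddle point, and a starting point, such that $\|w^k-w^{k-1}\|\ge\eta_kk^{-1/2}$ for infinitely many $k$.*

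*Proof* Use one schedule in Lemma 4.3. Given $T_{l-1}$, choose an integer $T_l\ge3N_{l-1}$ so large that $\eta_{T_l}\le T_{l-1}^{-6}/C$, where $C$ is the constant in (16). Then apply (16) at $k=T_l$. □

## 5 Conclusions

For problems with a saddle point and coefficient matrices of full column rank, we have determined how far the $o(\varepsilon^{-2})$ stopping bound implicit in [1] can be improved. As a bound valid for all small tolerances, its exponent cannot be lowered, even on one fixed problem with three constraints. The supremum of the exponents $p$ for which one run needs $\Omega(\varepsilon^{-p})$ iterations at *every* small tolerance is smaller, namely
$$\frac1{a_m}=2-(4+o(1))\frac{\log m}m .$$
To this order, the answer does not depend on the dual step sizes or on whether the proximal term is positive definite.

The two estimates of $a_m$ differ by $O(\log\log m/m)$, and they are far apart for small $m$. In particular, Theorem 4.1 gives an exponent below $1$ only for $m\ge17$. The exact value of $a_m$ remains open.
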